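\documentclass{article}
\usepackage[margin=0.7in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{hyperref,natbib,algpseudocode,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rinf}{R^{go}_{\infty}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of moving first in Active Simple Hypothesis Testing.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Active Simple Hypothesis Testing (ASHT) an agent spends a fixed budget of samples on $K$ arms in order to decide among $m$ hypotheses. The optimal error exponent is the limiting value of a $B$-stage game against nature, and in the limit it is irrelevant who moves first within a stage. We ask how much the order matters for finite $B$. When the agent moves first, the game describes algorithms with $B$ batches. We determine the worst-case ratio $G(m,B)$ of the optimal exponent to the best $B$-batch exponent. For all $m\ge3$, and up to absolute constants, $G(m,B)-1$ is $m^{1+1/(2^B-1)}$ for $B\le\lambda=\lceil\log_2\log_2m\rceil$, it is $m/(1+B-\lambda)$ for $\lambda\le B\le m$, and it is $\sqrt{m/B}$ for $B\ge m$. Thus $\Theta(m/\eps^2)$ batches are necessary and sufficient to guarantee a $1-\eps$ fraction of the optimal exponent. The guarantee does not depend on the number of arms or on their distributions. When nature moves first, the value is at most twice the optimal exponent, and we show that this factor is sharp for $B=1$.
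\end{abstract}

\section{Introduction.}\label{intro}
We consider an agent who must decide which of $m$ known multi-armed bandits it is facing. It may draw $T$ samples, choosing the arm for each, and it is judged by the exponential rate at which its worst-case error probability decays in $T$. This is the Active Simple Hypothesis Testing (ASHT) problem. \citet{vijayan} wrote the upper bounds $R^{go}_B$ of \citet{kth} on this rate as the values of $B$-stage games in which nature announces the empirical distributions first and the agent then allocates its samples. The limit $\Rinf$ is the value of a differential game that satisfies the Isaacs condition. In the limit the order of play can therefore be reversed, and this is why $\Rinf$ is achievable.\\

The reversed game has a direct meaning. An agent who moves first in each of $B$ stages is an algorithm that looks at its data only $B$ times. Both algorithms of \citet{vijayan} are of this kind, and they reach their exponents as $B\to\infty$. We ask what moving first costs before the limit is taken. For nature the cost is at most a factor of two. For the agent we find the worst-case cost for every $m$ and $B$. It stays large until $B$ is proportional to $m$.\\

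\textbf{Literature Review:} The study of tests with controlled sampling goes back to \citet{chernoff}. With a fixed budget and two hypotheses, \citet{hayashi} showed that one batch attains the optimal exponent. \citet{nav} computed the one-batch exponent for every $m$ and gave an example with three hypotheses in which adaptivity is strictly better. For larger $B$ we know of two guarantees. That of \citet{kth} deteriorates with the number of arms, and that of \citet{vijayan} deteriorates with the smallest probability in the model. Neither comes with a matching lower bound. We review both in Section \ref{prev}.\\

In the bandit literature very few batches are usually enough. Order $\log\log T$ batches give the minimax regret rate \citep{gao}, and order $\log^*K$ rounds give the optimal worst-case sample complexity for finding the most biased coin \citep{agarwal}. \citet{imbens} show that simple batched designs already improve on the error exponent of uniform sampling. Our results show that ASHT with general arms behaves differently.\\

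The exponent $1+1/(2^B-1)$ is familiar from parallel computation. It governs the number of comparisons needed to find a maximum in $B$ rounds \citep{valiant,hh}, and \citet{gopi} met it in locally private hypothesis selection. There it is measured against the $m-1$ comparisons of a sequential algorithm, so the ratio is only $m^{1/(2^B-1)}$. In our problem the whole of $m^{1+1/(2^B-1)}$ is the ratio.\\

\textbf{Contribution of the current work:}
\begin{enumerate}
\item We determine the worst-case loss from using $B$ batches, up to absolute constants, for all $m$ and $B$ (Theorem \ref{main}). The lower bounds allow randomization and batch lengths that depend on the data.
\item We give an algorithm with $B$ equal batches, and one arm per batch, whose exponent is at least $(1-5\sqrt{m/B})\Rinf$ on every bandit class (Theorem \ref{guide}).
\item The classes that need order $m$ batches for a small constant fraction of $\Rinf$ have exponentially many arms. We show that this is nearly unavoidable, because $O(\log K\log m)$ batches give any fixed fraction below one half (Theorem \ref{fewarms}).
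\item We prove that the supremum of $R^{go}_1/\Rinf$ is exactly $2$ (Theorem \ref{two}). The numerical example of \citet{vijayan} has ratio about $1.07$.
\end{enumerate}

\textbf{Organization of the paper:} Section \ref{prelim} sets up the question and Section \ref{prev} states the earlier results that we use. Section \ref{sec:main} gives the main theorem. Its upper bounds are developed in Section \ref{sec:alg} and its lower bounds in Section \ref{sec:hard}. Sections \ref{summary} and \ref{future} contain a summary and open problems. All proofs are collected in the Appendix.

\section{Preliminaries.}\label{prelim}
A \emph{bandit class} $\xi=\{\nu^1,\dots,\nu^m\}$ consists of $m$ bandits with $K$ arms each. Under hypothesis $i$, arm $a$ has distribution $\nu^i_a$. We write $D(\cdot\|\cdot)$ for the KL divergence, $\Delta_K$ for the probability simplex, $\e_i$ for the $i$th unit vector, and $|w|$ for the sum of the entries of a nonnegative vector $w$. Logarithms without a subscript are natural.

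\subsection{Assumptions.}
\begin{enumerate}
\item There are finitely many arms, and every $\nu^i_a$ is strictly positive on one finite alphabet $\mathcal X$.
\item The bandits $\nu^1,\dots,\nu^m$ are distinct.
\end{enumerate}
As in \citet{vijayan}, no relation between $m$ and $K$ is imposed.

\subsection{Problem Formulation.}
An algorithm $\mathbb A$ specifies, for each budget $T$, how to draw at most $T$ samples and which hypothesis $\hat i_T$ to output. Its exponent is
\[
E(\xi,\mathbb A)=\min_{i\in[m]}\ \liminf_{T\to\infty}-\frac1T\log P_{\nu^i}(\hat i_T\ne i).
\]
\begin{definition}
An algorithm \textbf{has $B$ batches} if it samples in $B$ rounds and fixes, at the start of each round, how often it will pull each arm in that round. These numbers may be zero, and may depend on all earlier observations and on a random seed. We write $R_B(\xi)$ for the supremum of $E(\xi,\mathbb A)$ over such algorithms.
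\end{definition}
The supremum over all algorithms is the number $\Rinf(\xi)$ recalled in the next section.
\begin{definition}
The \textbf{price of batching} is
\[
G(m,B)=\sup_{\xi}\frac{\Rinf(\xi)}{R_B(\xi)},
\]
where $\xi$ ranges over all classes with $m$ hypotheses, any number of arms and any alphabet.
\end{definition}
Clearly $G(m,B)\ge1$, and $G$ is non-increasing in $B$. Our question is:\\

\emph{\large How does $G(m,B)$ depend on $m$ and $B$, and how many batches bring it close to one?}

\section{Previous relevant work.}\label{prev}
For $w\in\mathbb R^K_+$ and a tuple $Q=(Q_a)_{a\in[K]}$ of distributions on $\mathcal X$, define the evidence vector
\[
f(w,Q)=\Big(\sum_aw(a)D(Q_a\|\nu^i_a)\Big)_{i\in[m]}.
\]
Let $g(x)=\min_{i\ne j}\max\{x_i,x_j\}$ be the second smallest coordinate of $x$, and put
\begin{equation}\label{stack}
R^{go}_N=\inf_{Q_1}\sup_{w_1\in\Delta_K}\cdots\inf_{Q_N}\sup_{w_N\in\Delta_K}\ g\Big(\frac1N\sum_{l=1}^Nf(w_l,Q_l)\Big).
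\end{equation}
We call \eqref{stack} the \emph{$N$-stage Stackelberg game}.\\

\underline{\textbf{\citet{hayashi} and \citet{nav}}:} Let $C(\mu,\mu')=\min_Q\max\{D(Q\|\mu),D(Q\|\mu')\}$ be the Chernoff information. These works show that no exponent exceeds
\[
R^{ub}=\min_{i\ne j}\max_aC(\nu^i_a,\nu^j_a),
\]
and that for $m=2$ a single arm attains this value. Hence $G(2,B)=1$.\\

\underline{\textbf{\citet{kth} and \citet{vijayan}}:} The first work introduced $R^{go}_N$. The second gave it the form \eqref{stack} and compared it with the earlier bounds (Propositions 4.1 and 4.3 there). We rely on the following statement.
\begin{theorem}[\citealp{kth,vijayan}]\label{known}
The limit $\Rinf=\lim_NR^{go}_N$ exists and equals $\sup_{\mathbb A}E(\xi,\mathbb A)$. For every $N$,
\[
0<\Rinf\le R^{go}_N\le R^{go}_1\le R^{ub}.
\]
\end{theorem}
Each work also bounds the loss from batching. Delayed Optimal Tracking \citep{kth} attains $\frac{N}{N+K-1}R^{go}_N$ with $N+K-1$ batches, so its relative loss is of order $K/B$. The GOAP algorithm \citep[Theorem 5.13]{vijayan} attains $\Rinf-C/\sqrt B$, where $C$ depends on $m$ and on $\min_{i,a,x}\nu^i_a(x)$. Neither guarantee is uniform over the classes with $m$ hypotheses, so neither implies that $G(m,B)\to1$.

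We also use the Hamiltonian of \citet[Lemma 4.8]{vijayan}. For $p\in\mathbb R^m_+$ let
\[
H_a(p)=\min_{Q_a}\sum_ip_iD(Q_a\|\nu^i_a),\qquad H(p)=\max_aH_a(p).
\]
Let $Q(p)$ be a tuple of minimizers and $a(p)$ a maximizing arm. Directly from the definitions, for every $Q$ and every $w\in\Delta_K$,
\begin{equation}\label{saddle}
\ip{p}{f(w,Q(p))}\le H(p)\le\ip{p}{f(\e_{a(p)},Q)}.
\end{equation}

\underline{\textbf{\citet{kjh}}:} For best arm identification, this work shows that half of the one-stage bound $R^{go}_1$ is achievable. Theorem \ref{two} shows that in ASHT the factor one half cannot be improved.

\section{The price of batching.}\label{sec:main}
\subsection{Main result.}
Throughout, $\lambda=\lceil\log_2\log_2m\rceil$ and $\gamma_B=1+1/(2^B-1)$.
\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, for all $m\ge3$ and $B\ge1$,
\[
c\,\Gamma(m,B)\le G(m,B)-1\le C\,\Gamma(m,B),\qquad\text{where}\quad
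\Gamma(m,B)=\begin{cases}
m^{\gamma_B}, & B\le\lambda,\\[2pt]
\dfrac{m}{1+B-\lambda}, & \lambda<B\le m,\\[8pt]
\sqrt{m/B}, & B>m.
\end{cases}
\]
\end{theorem}
Appendix \ref{proof_main} assembles the theorem from the results of Sections \ref{sec:alg} and \ref{sec:hard}. Since $\Gamma(m,B)\ge\sqrt{m/B}$ in all three ranges, we obtain:
\begin{corollary}
For $m\ge3$ and $0<\eps\le1/2$, the least $B$ such that $R_B\ge(1-\eps)\Rinf$ on every class with $m$ hypotheses is $\Theta(m/\eps^2)$.
\end{corollary}

\subsection{The batch game.}
The \emph{batch game} is \eqref{stack} with the order of play reversed and with rounds of free length. It starts from $x=0$. In round $l=1,\dots,B$ the agent chooses $w_l\in\mathbb R^K_+$, nature then chooses $Q_l$, and $x$ increases by $f(w_l,Q_l)$. The \emph{length} of the round is $|w_l|$, and the \emph{time} of the play is $\sum_l|w_l|$.
\begin{lemma}\label{to_exponent}
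If the agent can ensure $g(x)\ge R$ with $B$ rounds and time at most $\tau$, then $R_B\ge R/\tau$.
\end{lemma}
For rounds of equal length this is Lemma 6.3 of \citet{vijayan}. Appendix \ref{proof_to_exponent} repeats the argument for free lengths.

\section{Batched algorithms.}\label{sec:alg}
\subsection{Following a guide.}
The agent privately plays a copy of the Stackelberg game with a very large number $N$ of stages. We call this copy the \emph{guide} and denote its state by $y$. In the guide the agent chooses nature's moves, and a nearly optimal strategy supplies the replies. By \eqref{saddle}, for any weights $p$ the agent can make $\ip px$ grow at least as fast as $\ip py$. This is the method of control with a guide of \citet{ks}.

The usual analysis of that method needs a bound on the speeds $D(Q_a\|\nu^i_a)$, and no bound holds uniformly over classes. We use instead that each coordinate only increases, and stops mattering once it reaches the target. The \emph{total} motion of the relevant coordinates is therefore at most $m$ times the target. A similar count gives the width-independent packing algorithms of \citet{gk}. Our weights come from the barrier $\sum_i1/z_i$ of \citet{bss}, which avoids the factor $\log m$ that exponential weights would bring.

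Fix $0<R<\Rinf$, and measure $f$, $H$, $x$ and $y$ in units of $R$. By Theorem \ref{known}, the Stackelberg game has a strategy that ensures $g(y)\ge1$ after $N$ stages. Call hypothesis $i$ \emph{live} while $x_i<1-\eps$, and define its \emph{slack} as
\[
z_i=\eps+x_i-y_i.
\]

\begin{algorithm}[h]
\caption{Barrier tracking.}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} $B$, round length $t$, $\eps$, $N$, and a strategy for the guide.
\State $x\gets0$, $y\gets0$.
\For{each of the $B$ rounds}
\State Set $p_i=z_i^{-2}$ for live $i$, and $p_i=0$ otherwise.
\State Play arm $a(p)$ for time $t$ and update $x$. Let $z^+$ be the new slack.
\If{at least two hypotheses are live and none ceased to be live in this round}
\State $\alpha\gets\max_{i\text{ live}}\log(z^+_i/z_i)$.
\State Let $v^k$ be the increment of $y$ if $Q(p)$ is played in the next $k$ stages of the guide.
\State $\beta_k\gets\max_{i\text{ live}}\log\big(z^+_i/(z^+_i-v^k_i)\big)$, or $+\infty$ if $v^k_i\ge z^+_i$ for some live $i$.
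\State Advance the guide by the largest available $k\ge0$ with $\frac kNe^{\beta_k}\le(1-\eps)e^{-\alpha}t$.
\EndIf
\EndFor
\State \Return $\operatorname{argmin}_ix_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{guide}
Let $m\ge2$ and $B>25m$. On every class with $m$ hypotheses, the agent can ensure
\[
g(x)\ge\big(1-5\sqrt{m/B}\big)\Rinf
\]
in the batch game with $B$ rounds of length $1/B$, playing one arm in each round. In particular $R_B\ge(1-5\sqrt{m/B})\Rinf$.
\end{theorem}
See Appendix \ref{proof_guide} for the proof.
\begin{remark}
The theorem concerns the number of batches and not the amount of computation. Like GOAP, Algorithm \ref{alg} needs an approximate solution of the game.
\end{remark}

\subsection{Fewer batches than hypotheses.}
When $B$ is small compared with $m$, we apply Theorem \ref{guide} to many small groups of hypotheses in parallel. The winners of the groups then meet in pairwise tests, scheduled as in the maximum-finding algorithm of \citet{valiant}.
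\begin{proposition}\label{few_upper}
For $m\ge3$ and every $B$ we have $G(m,B)\le4m^{\gamma_B}$. If $\lambda+100\le B\le m$, then $G(m,B)\le7200\,m/(B-\lambda)$.
\end{proposition}
This is proved in Appendix \ref{proof_few_upper}.

\subsection{Classes with few arms.}
A batch is wasted when nature spends it on a few hypotheses that matter little. The agent can limit this by spreading each batch over all arms that are currently good. To waste such a batch nature must spoil most of these arms, and it cannot do so often. Parallel algorithms for covering programs, such as that of \citet{ln}, likewise advance all good variables together.
\begin{theorem}\label{fewarms}
On every class with $m\ge3$ hypotheses and $K$ arms,
\[
R_B\ge\bigg(\frac12-3\Big(\frac{\log(3K)\log m}{B}\Big)^{1/3}\bigg)\Rinf.
\]
\end{theorem}
Appendix \ref{proof_fewarms} gives an explicit strategy with this guarantee. It follows that a class on which order $m$ batches lose a factor of four must have $\exp(\Omega(m/\log m))$ arms.

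\section{Constructing hard bandit classes.}\label{sec:hard}
\subsection{Cost models.}
Our examples are easiest to describe in a limit in which the divergences become linear.
\begin{definition}
A \textbf{cost model} consists of finitely many arms $a$, each with a finite list $O_a$ of vectors in $\mathbb R^m_+$, called its outcomes. For every $a$ and $i$, some $c\in O_a$ must have $c_i=0$.
\end{definition}
Both games make sense in a cost model. Nature chooses a distribution $Q_a$ on each $O_a$, and $f(w,Q)=\sum_aw(a)\mathbb E_{c\sim Q_a}[c]$. We write $r_N$ for the value \eqref{stack} in the cost model, and $r_\infty=\liminf_Nr_N$.

By repeating outcomes we may assume that all lists have the same length $M$. For $L>0$, let $\xi_L$ be the bandit class on the alphabet $[M]$ in which, under hypothesis $i$, arm $a$ returns the outcome $c$ with probability proportional to $e^{-Lc_i}$.
\begin{lemma}\label{realize}
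Consider a cost model with $r_\infty>0$.
\begin{enumerate}
\item For all $N$ and $L$, $|R^{go}_N(\xi_L)-Lr_N|\le\log M$.
\item Let $R>0$. Suppose that in the batch game of the cost model nature can ensure $g(x)\le R$ against every agent who uses $B$ rounds and time at most $\tau$. Then $G(m,B)\ge\tau r_\infty/R$.
\end{enumerate}
\end{lemma}
Appendix \ref{proof_realize} contains the proof.

\subsection{Few batches.}
Fix $\theta\in[1/2,1)$. Our first model has an arm for every $S\subseteq[m]$ with $|S|\ge2$, and
\begin{equation}\label{modelI}
O_S=\{\theta^{-|S|}\e_i:\ i\in S\}.
\end{equation}
Thus arm $S$ names a member of $S$ that is probably false, and larger sets give stronger evidence. A fully adaptive agent always plays the set of surviving hypotheses, and it finishes in a time that does not grow with $m$. A batched agent must commit to many sets at once. Nature can then answer almost all of the large ones from a small random collection of hypotheses. The mechanism is close to the one that limits parallel search in independence systems \citep{kuw}.
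\begin{proposition}\label{few_lower}
For $m\ge3$ and every $B$,
\[
G(m,B)\ge\frac{m}{32\,(1+(B-\lambda)_+)}.
\]
If $B\le\lambda$, then also $G(m,B)\ge m^{\gamma_B}/256$.
\end{proposition}
We prove this in Appendix \ref{proof_few_lower}.

\subsection{Many batches.}
Label the hypotheses $0,1,\dots,n$, where $n=m-1$, and fix an integer $J\ge2m$. Our second model has an arm for every vector $k\in\{0,\dots,J\}^m$ with at least two nonzero entries, and
\begin{equation}\label{modelII}
O_k=\Big\{\frac{k_1+\dots+k_n}{k_i}\,\e_i:\ k_i>0\Big\}.
\end{equation}
On the hypotheses $1,\dots,n$, each arm is a lottery with fair odds. A fully adaptive agent can raise all $n$ coordinates at almost unit speed, and has no speed to spare. Against a batched agent, nature correlates its answers to the different arms, so that a round of length $t$ makes one coordinate jump by order $nt$. The jumps accumulate as in the balancing games of \citet{spencer}, and some coordinate falls behind by order $\sqrt{n/B}$.
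\begin{proposition}\label{many_lower}
For $B\ge m\ge3$ we have $G(m,B)\ge1+\frac1{1500}\sqrt{m/B}$.
\end{proposition}
The details are in Appendix \ref{proof_many_lower}.
\begin{remark}
The hard classes contain very small probabilities, and they depend on $B$. In Proposition \ref{many_lower} this dependence is forced, because on a fixed class Delayed Optimal Tracking loses only $O(K/B)$.
\end{remark}

\subsection{When nature moves first.}
\citet{vijayan} observed numerically that $R^{go}_1$ can exceed $\Rinf$. A third cost model gives the largest possible gap.
\begin{theorem}\label{two}
Every class satisfies $R^{go}_B\le2\Rinf$ for all $B$. Moreover $\sup_\xi R^{go}_1(\xi)/\Rinf(\xi)=2$, where the supremum is over classes of all sizes.
\end{theorem}
The first statement is the ASHT form of the bound of \citet{kjh}, and the new part is its sharpness. Both are proved in Appendix \ref{proof_two}.

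\section{Summary.}\label{summary}
We measured how far the two orders of play in the ASHT game can be from their common limit. Moving first costs nature at most a factor of two, and with one stage this is sharp (Theorem \ref{two}). It can cost the agent a factor of order $m^2$ with one batch, of order $m$ with $\log_2\log_2m$ batches, and a constant factor with $m$ batches. Beyond that point the worst relative loss is of order $\sqrt{m/B}$ (Theorem \ref{main}). The last rate is attained with equal batches and one arm per batch (Theorem \ref{guide}). Mixed allocations, randomization and data-dependent batch lengths do not improve it.

\section{Future Work.}\label{future}
\begin{enumerate}
\item The lower bounds use alphabets that grow with $m$. What is the price of batching for Bernoulli arms?
\item Theorem \ref{fewarms} stops at one half of $\Rinf$. Is a number of batches polynomial in $\log(mK)$ and $1/\eps$ enough for a $1-\eps$ fraction?
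\item We have not determined $\sup_\xi R^{go}_B/\Rinf$ for $B\ge2$, nor whether it tends to one.
\end{enumerate}

\appendix
\section{Proofs of results in Section \ref{sec:main}.}
We will use twice that $\lambda\ge1$ and $2^\lambda-1\ge\frac12\log_2m$ for $m\ge3$, which gives
\begin{equation}\label{four}
m^{\gamma_\lambda-1}\le4.
\end{equation}

\subsection{Proof of Theorem \ref{main}.}\label{proof_main}
\begin{proof}
\emph{Upper bounds.} Proposition \ref{few_upper} covers $B\le\lambda$ and $\lambda+100\le B\le m$. For $\lambda<B<\lambda+100$, it gives $G(m,B)\le16m$ by \eqref{four}. This settles all $B\le m$. Since $m-\lambda\ge m/2$, it also shows that $G(m,m)$ is bounded by an absolute constant, which covers $m<B\le100m$. For $B>100m$, Theorem \ref{guide} gives $G(m,B)\le1+10\sqrt{m/B}$.

\emph{Lower bounds.} For $B>m$ use Proposition \ref{many_lower}. For $B\le m$, the same proposition gives $G(m,B)\ge G(m,m)\ge1+1/1500$. Hence $G(m,B)-1\ge G(m,B)/1501$, and Proposition \ref{few_lower} applies.
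\end{proof}

\subsection{Proof of Lemma \ref{to_exponent}.}\label{proof_to_exponent}
\begin{proof}
In batch $l$ pull arm $a$ exactly $n_{l,a}=\lfloor Tw_l(a)/\tau\rfloor$ times. Give the empirical distributions to the strategy as nature's move $Q_l$, using the uniform distribution for arms that were not pulled. At the end output an index minimizing $x$. If $i$ is not the output, then $x_i\ge g(x)\ge R$.

Let $D_{\max}<\infty$ bound all the divergences $D(Q_a\|\nu^i_a)$. By the method of types \citep[Lemmas 2.1.2 and 2.1.9]{dz}, at most $(T+1)^{BK|\mathcal X|}$ sequences $(Q_1,\dots,Q_B)$ can occur, and under $\nu^i$ each has probability at most
\[
\exp\Big(-\sum_{l,a}n_{l,a}D(Q_{l,a}\|\nu^i_a)\Big)\le\exp\big(-Tx_i/\tau+BKD_{\max}\big).
\]
Sum this bound over the sequences on which $i$ is not the output.
\end{proof}

\section{Proofs of results in Section \ref{sec:alg}.}
\subsection{Proof of Theorem \ref{guide}.}\label{proof_guide}
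\begin{proof}
Run Algorithm \ref{alg} with $\eps=\sqrt{m/B}<1/5$ and any $t$ such that $Bt(1-4\eps)>1$. We show that, for $N$ large, at most one hypothesis is live at the end of every play. Suppose that two are live at the end of some play, and hence throughout it.

The choice $k=0$ in line 9 is always allowed, and the chosen $k$ has $\beta_k<\infty$. So every live $i$ has $z_i>0$. Together with $x_i<1-\eps$ and $y_i\ge0$, this gives
\begin{equation}\label{live}
0<z_i<1\quad\text{and}\quad y_i<1\qquad\text{for every live }i.
\end{equation}
Thus $g(y)<1$ throughout, and the guide never completes its $N$ stages. We will contradict this by counting stages.

Call a round \emph{regular} if no hypothesis ceases to be live in it. At least $B-m$ rounds are regular. In a regular round let $u$ and $v$ be the increments of $x$ and $y$, so that $z^+=z+u$. Let $z'=z^+-v$, and let $\beta=\beta_k$ for the chosen $k$. Sums over $i$ run over the live hypotheses, and $\sum_{\rm reg}$ denotes a sum over the regular rounds.\\

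\textbf{Step 1: the barrier.} Let $\Phi=\sum_i1/z_i$, which starts at $m/\eps$. A round that is not regular can only lower $\Phi$. In a regular round, by \eqref{saddle}, the move of $x$ lowers $\Phi$ by
\[
\Delta^-=\sum_i\frac{u_i}{z_iz^+_i}\ge e^{-\alpha}\ip pu\ge e^{-\alpha}tH(p).
\]
We have $z'_i\ge e^{-\beta}z_i^+$ and $z^+_i\ge z_i$. So, by \eqref{saddle} and line 9, the move of $y$ raises $\Phi$ by
\[
\Delta^+=\sum_i\frac{v_i}{z^+_iz'_i}\le e^{\beta}\ip pv\le e^\beta\frac kNH(p)\le(1-\eps)\Delta^-.
\]
Therefore $\Phi\le m/\eps$ after every round. Moreover $\Delta^--\Delta^+\ge\eps\Delta^+$ and $\Phi\ge0$, so
\begin{equation}\label{totalup}
\sum_{\rm reg}\Delta^+\le m/\eps^2.
\end{equation}

\textbf{Step 2: the total motion of $\log z$.} By \eqref{live}, $\sum_{\rm reg}\sum_iv_i\le m$. For $s\ge s'>0$ we have $\log(s/s')\le(s-s')/\sqrt{ss'}$. The Cauchy--Schwarz inequality and \eqref{totalup} now give
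\[
\sum_{\rm reg}\beta\le\sum_{\rm reg}\sum_i\log\frac{z^+_i}{z'_i}\le\sum_{\rm reg}\sum_i\frac{v_i}{\sqrt{z^+_iz'_i}}\le\Big(\sum_{\rm reg}\sum_iv_i\Big)^{1/2}\Big(\sum_{\rm reg}\Delta^+\Big)^{1/2}\le\frac m\eps.
\]
While $i$ is live, $\log z_i$ starts at $\log\eps$ and stays negative. Its total upward motion therefore exceeds its total downward motion by at most $\log(1/\eps)$. The downward motion, summed over $i$, is the second expression in the last display. Hence
\[
\sum_{\rm reg}\alpha\le\frac m\eps+m\log\frac1\eps\le\frac{2m}\eps-m.
\]

\textbf{Step 3: the progress of the guide.} After a regular round every live $i$ has $z'_i\ge\eps/m$, because $\Phi\le m/\eps$. One more stage of the guide is available, and it would change each $y_i$ by $O(1/N)$. So $\beta_{k+1}\le\beta+O(1/N)$, with a constant that does not depend on the play. Since $k+1$ violates the condition in line 9,
\[
\frac kN\ge(1-\eps)e^{-\alpha-\beta_{k+1}}t-\frac1N\ge t(1-\eps-\alpha-\beta)-O(1/N).
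\]
Summing over the regular rounds and using Step 2,
\[
1\ge t\Big((B-m)(1-\eps)-\frac{3m}\eps+m\Big)-O(1/N)\ge Bt(1-4\eps)-O(1/N).
\]
For large $N$ this contradicts the choice of $t$.\\

In the original units, the agent thus ensures $g(x)\ge(1-\eps)R$ in time $Bt$. Dividing all allocations by $Bt$, it ensures $g(x)\ge(1-\eps)R/(Bt)$ with rounds of length $1/B$. We may take $R$ close to $\Rinf$ and $1/(Bt)$ close to $1-4\eps$. Since $(1-\eps)(1-4\eps)>1-5\eps$, the stated guarantee follows. Lemma \ref{to_exponent} then gives the bound on $R_B$.
\end{proof}

\subsection{Proof of Proposition \ref{few_upper}.}\label{proof_few_upper}
\begin{proof}
Say that $i$ is \emph{eliminated} once $x_i\ge\Rinf$. By Lemma \ref{to_exponent}, $G(m,B)\le\tau$ if on every class the agent can eliminate all but one hypothesis in $B$ rounds and time $\tau$. It has two procedures.
\begin{itemize}
\item A \emph{duel} eliminates at least one of two given hypotheses $i,j$ in one round and time $1$. It plays an arm with $C(\nu^i_a,\nu^j_a)\ge R^{ub}\ge\Rinf$.
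\item A \emph{heat} eliminates all but one of at most $k$ given hypotheses in $100k$ rounds and time $2$. It applies Theorem \ref{guide} to the corresponding subclass, with doubled allocations. Deleting coordinates cannot decrease $g$, so the subclass has optimal exponent at least $\Rinf$.
\end{itemize}
Procedures can run in parallel by adding their allocations, because $f$ is nonnegative and linear in $w$.

We claim that $r$ rounds and $4n^{\gamma_r}$ duels eliminate all but one of $n$ hypotheses. For $r=1$, duel all pairs. For $r\ge2$, split the hypotheses as evenly as possible into $n'=\lceil n^{2-\gamma_r}/4\rceil$ groups, and duel all pairs within each group. Each hypothesis has at most $n/n'$ opponents, so this takes at most $n^2/(2n')\le2n^{\gamma_r}$ duels. At most $n'$ hypotheses survive, and if $n'=1$ we are done. Otherwise $n'\le n^{2-\gamma_r}/2$. Since $(2-\gamma_r)\gamma_{r-1}=\gamma_r$, induction shows that the remaining rounds take at most $4(n')^{\gamma_{r-1}}\le2n^{\gamma_r}$ duels. This proves the claim, and with it the first bound.

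For the second bound let $k=\lfloor(B-\lambda)/100\rfloor\ge(B-\lambda)/200$. Run $n=\lceil m/k\rceil\le2m/k$ heats in parallel, and then spend $\lambda$ rounds on duels among the survivors. By \eqref{four} the total time is at most $2n+16n\le36m/k$.
\end{proof}

\subsection{Proof of Theorem \ref{fewarms}.}\label{proof_fewarms}
\begin{proof}
Measure evidence in units of $\Rinf$. Let $\eps=(\log(3K)\log m/B)^{1/3}$, which we may assume is below $1/6$. Put $r=\log(3K)/\eps\ge1$ and $\eta=\eps/r$. At the state $x$ define
\[
q_{ij}=e^{-\eta B(x_i+x_j)}\ \ (i<j),\qquad p=\sum_{i<j}q_{ij}(\e_i+\e_j),\qquad h_a=\min\{H_a(p),|q|\},\qquad S=\sum_ah_a^r.
\]
The agent plays $w(a)=h_a^r/(BS)$, so every round has length $1/B$.

Every $v\in\mathbb R^m_+$ satisfies $\ip pv\ge|q|\,g(v)$. By \eqref{saddle} and Theorem \ref{known},
\[
H(p)\ge|q|\sup_{w\in\Delta_K}g\big(f(w,Q(p))\big)\ge|q|\,R^{go}_1\ge|q|.
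\]
So $\max_ah_a=|q|$, and $|q|^r\le S\le K|q|^r$.

Let primes denote the values after a round. Each $H_a$ is non-decreasing in $p$, so $h'_a\le h_a$. Using $e^s-1\ge s$ in the first step and the power mean inequality in the last,
\[
|q|-|q'|\ge\eta B\ip{p'}{x'-x}\ge\frac\eta S\sum_ah_a^rh'_a\ge\frac\eta S\sum_a(h'_a)^{r+1}\ge\frac\eta SK^{-1/r}(S')^{1+1/r}.
\]
With $\omega=K^{-1/r}S'/S\in(0,1]$, the right side is at least $\eta\omega|q'|$. Therefore
\[
\log\frac{|q|}{|q'|}\ge\log(1+\eta\omega)\ge\frac{\eta\omega}{1+\eta}\ge\frac\eta{1+\eta}\Big(1-\frac{\log K}r-\log\frac S{S'}\Big).
\]
Let $\Lambda$ be the total decrease of $\log|q|$ over the $B$ rounds. The total decrease of $\log S$ is at most $\log K+r\Lambda$. Summing over the rounds and rearranging,
\[
\frac{\Lambda}{\eta B}(1+\eta+\eta r)\ge1-\frac{\log K}r-\frac{\log K}B\ge1-2\eps.
\]
Since $\eta+\eta r\le2\eps$, we get $\Lambda/(\eta B)\ge1-4\eps$. At the end $q_{ij}\le m^2e^{-\Lambda}$, and $\eta B=(\log m)/\eps$. So every pair has $x_i+x_j\ge1-6\eps$. Thus $g(x)\ge1/2-3\eps$, and Lemma \ref{to_exponent} completes the proof.
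\end{proof}

\section{Proofs of results in Section \ref{sec:hard}.}
\subsection{Proof of Lemma \ref{realize}.}\label{proof_realize}
\begin{proof}
(1) The normalizing constant $Z_{a,i}$ of $\nu^i_a$ lies in $[1,M]$, because some outcome has $c_i=0$. We have
\[
D(Q_a\|\nu^i_a)=L\,\mathbb E_{c\sim Q_a}[c_i]+\log Z_{a,i}-\mathrm{Ent}(Q_a),
\]
and the entropy $\mathrm{Ent}(Q_a)$ lies in $[0,\log M]$. The bound follows because $g$ is homogeneous and $1$-Lipschitz in the maximum norm. In particular $R^{go}_N(\xi_L)>0$ for large $L$ and $N$. The hypotheses of $\xi_L$ are then distinct, since otherwise nature could keep two coordinates at zero.

(2) Take a $B$-batch algorithm with budget $T$ and fix its seed. When it requests $n_a$ pulls of each arm $a$, give the allocation $w(a)=\tau n_a/T$ to nature's strategy and obtain a reply $Q$. Return to the algorithm $n_a$ observations of arm $a$ whose counts are within one of $n_aQ_a$. This produces a single transcript. Since $\nu^i_a(c)\ge e^{-Lc_i}/M$, its probability under $\nu^i$ is at least
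\[
M^{-T}\exp(-LTx_i/\tau-C_0),
\]
where $C_0$ depends on neither $T$ nor the seed. Two hypotheses have $x_i\le R$, and the output on this transcript is wrong for one of them. So the error probabilities sum to at least $M^{-T}e^{-LTR/\tau-C_0}$. Averaging over the seed gives $R_B(\xi_L)\le LR/\tau+\log M$. By (1), $\Rinf(\xi_L)\ge Lr_\infty-\log M$. Now let $L\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{few_lower}.}\label{proof_few_lower}
\begin{proof}
We use the model \eqref{modelI} and the potential $W=\sum_i(1-x_i)_+$, which starts at $m$.\\

\textbf{Step 1: $r_\infty\ge1-\theta$.} Rescale the Stackelberg game so that each of its $N$ stages has length $s=1/((1-\theta)N)$. We must show that the agent can ensure $g(x)\ge1$ when $N$ is large. Let it play $S=\{i:x_i<1\}$ as long as $|S|\ge2$, and suppose that this lasts for all $N$ stages.

In at most $m$ stages does a member of $S$ reach the level $1$. Consider any other stage, starting with $W\in(k-1,k]$. Then $|S|\ge k$, so $W$ falls by $s\theta^{-|S|}\ge s\theta^{-k}$. For each $k\in[m]$ there are thus at most $1+\theta^k/s$ such stages. Hence $N\le2m+\theta N$, which is false for large $N$.\\

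\textbf{Step 2: one round of the batch game.} We claim that in a round of length $t$, for any $\rho\in[0,1]$, nature can make the new potential satisfy
\begin{equation}\label{oneround}
W'\ge\rho\theta W-\rho^2t.
\end{equation}
Put each hypothesis in a set $U$ independently with probability $\rho\theta$. Answer every arm $S\not\subseteq U$ by naming a member of $S\setminus U$, and answer the other arms arbitrarily. Then
\[
W'\ge\sum_{i\in U}(1-x_i)_+-\sum_{S\subseteq U}w(S)\theta^{-|S|}.
\]
The right side has mean $\rho\theta W-\sum_Sw(S)\rho^{|S|}\ge\rho\theta W-\rho^2t$. So some choice of $U$ gives \eqref{oneround}.

Let the total time be at most $\tau$, and put $A=16\tau+4m$. With $\rho=4W/A$ and $\theta\ge1/2$, \eqref{oneround} gives $W'\ge W^2/A$. Starting from $W$, nature can therefore keep the potential after $r$ rounds at least
\begin{equation}\label{squaring}
A\,(W/A)^{2^r}.
\end{equation}
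If $W>1$ at the end, then $g(x)<1$. Whenever nature can ensure this, Step 1 and Lemma \ref{realize} give $G(m,B)\ge(1-\theta)\tau$.\\

\textbf{Step 3: the first bound.} It is trivial for $m\le4$, so let $m\ge5$. Put
\[
b=4+(B-\lambda)_+,\qquad r=(\lambda-4)_+,\qquad\theta=1-\frac1{2b},\qquad\tau=\frac m4.
\]
Since $b+r\ge B$, we may grant the agent $b+r$ rounds. In the first $b$ rounds nature uses \eqref{oneround} with $\rho=1$. This leaves $W\ge\theta^bm-\tau\ge m/4$. If $r=0$, then $W>1$ already. Otherwise $2^r=2^\lambda/16<\frac18\log_2m$ and $A=8m$, so \eqref{squaring} is at least $8m\cdot32^{-2^r}>1$. Hence $G(m,B)\ge m/(8b)$, which implies the first bound.\\

\textbf{Step 4: the second bound.} Let $B\le\lambda$. If $m^{\gamma_B}<8m$, the second bound follows from the first. Otherwise take $\theta=1/2$ and $\tau=m^{\gamma_B}/64$, so that $A<m^{\gamma_B}$. By \eqref{squaring}, the final potential is at least $m^{2^B}/A^{2^B-1}>1$. Hence $G(m,B)\ge m^{\gamma_B}/128$.
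\end{proof}

\subsection{Proof of Proposition \ref{many_lower}.}\label{proof_many_lower}
\begin{proof}
We use the model \eqref{modelII}, with $n=m-1\ge2$ and $\delta=m/J\le1/2$.\\

\textbf{Step 1: $r_\infty\ge1-2\delta$.} Let $P$ be the compact convex set of all $q\in\Delta_m$ with $q_0\le\delta$ and $\max_iq_i\le1-\delta$. For $q\in P$ put $k_i=\lfloor Jq_i\rfloor$. The second largest entry of $q$ is at least $\delta/n\ge1/J$, so $k$ is an arm. Each of its outcomes $c$ satisfies
\[
\ip qc\ge\frac{k_1+\dots+k_n}J\ge1-q_0-\frac nJ\ge1-2\delta.
\]
By the minimax theorem, for every $Q$ there is then a mixture $w$ of arms with $\ip q{f(w,Q)}\ge1-2\delta$ for all $q\in P$. An agent who replies in this way at every stage ends with $\ip qx\ge1-2\delta$ for all $q\in P$. Every pair of hypotheses supports a point of $P$, so $g(x)\ge1-2\delta$.\\

\textbf{Step 2: nature's goal.} Let $\sigma=\frac1{1200}\sqrt{n/B}$. We show that nature can ensure $g(x)\le1-\sigma$ in the batch game with $B$ rounds and time at most $1$. Lemma \ref{realize} and $J\to\infty$ then give $G(m,B)\ge1+\sigma$, which suffices because $n\ge2m/3$. We may assume that the time is exactly $1$, since enlarging the last allocation only increases $x$.

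Nature never names hypothesis $0$, so $x_0=0$, and it is enough to end with $x_i\le1-\sigma$ for one $i\in[n]$. From now on vectors are indexed by $[n]$. The remaining outcomes of an arm $a$ are the vectors $\e_i/\pi^a_i$ with $\pi^a_i>0$, for some $\pi^a\in\Delta_n$.

Nature keeps a vector $y$, which starts at $0$. After a round of length $t$ it sets $y'_i=y_i+u_i-t$, where $u$ is an upper bound on the increment of $x$. Thus $x_i$ is at most $y_i$ plus the elapsed time. Every arm has a remaining outcome with $c_i\le1$. So if $y_i\le-\sigma$ after some round, nature can keep it so, and it reaches its goal.

Let $\psi$ be the convex function with $\psi(0)=0$ whose derivative is $-2$ on $(-\infty,-1]$, is $-1$ on $[5,\infty)$, and is affine with slope $1/6$ in between. Put
\[
\Psi=\frac\sigma n\sum_{i=1}^n\psi(y_i/\sigma).
\]
\begin{claim}\label{gain}
Suppose that $\Psi\ge0$ and that $y_i>-\sigma$ for all $i$. In a round of length $t$, nature can increase $\Psi$ by at least $\frac t{288}\min\{1,\frac{nt}{8\sigma}\}$.
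\end{claim}
Let nature use the claim in every round, and suppose that all $y_i$ stay above $-\sigma$ to the end. Then the final value of $\Psi$ is at most $2\sigma$. But the rounds with $t\ge1/(2B)$ have total length at least $1/2$, so the final value is at least
\[
\frac1{576}\min\Big\{1,\frac n{16B\sigma}\Big\}>2\sigma.
\]
The last inequality holds because $\sigma\le1/1200$ and $n/B=1200^2\sigma^2$. This contradiction leaves only the claim to be proved.\\

\textbf{Proof of Claim \ref{gain}:} Let $Z=-\sum_i\psi'(y_i/\sigma)\in[n,2n]$ and $q_i=-\psi'(y_i/\sigma)/Z$. Then $q\in\Delta_n$ and $\frac1{2n}\le q_i\le\frac2{n+1}$. The change in $\Psi$ is
\begin{equation}\label{change}
\frac Zn\big(t-\ip qu\big)+\frac\sigma n\sum_id_i,\qquad\text{where}\quad d_i=\psi(y'_i/\sigma)-\psi(y_i/\sigma)-\psi'(y_i/\sigma)\frac{y'_i-y_i}\sigma\ge0.
\end{equation}
Call $i$ \emph{central} if $y_i\le4\sigma$. We have $\psi(y_i/\sigma)\le2$ for central $i$, and $\psi(y_i/\sigma)\le-4$ for the others. Since $\Psi\ge0$, at least $2n/3$ indices are central. Their total $q$-mass is at least $1/3$.

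For each arm $a$ let $h_a=\min\{q_i/\pi^a_i:\pi^a_i>0\}$, and let $i(a)$ attain this minimum. Put $h=\sum_aw(a)h_a$.

\emph{Case 1: $h\le5t/6$.} Nature answers each arm $a$ by naming $i(a)$, and takes $u$ to be the increment of $x$. Then $\ip qu=h$, so \eqref{change} is at least $t/6$.

\emph{Case 2: $h>5t/6$.} Draw one index $j$ from $q$, common to all arms, and let $\kappa_a=h_a\pi^a_j/q_j\in[0,1]$. Nature answers arm $a$ by naming $j$ with weight $\kappa_a$ and $i(a)$ with weight $1-\kappa_a$. The increment of $x$ is at most
\[
u=\frac h{q_j}\e_j+\sum_aw(a)(1-\kappa_a)\frac{\e_{i(a)}}{\pi^a_{i(a)}}.
\]
The mean of $\kappa_a$ is $h_a$. So the mean of $\ip qu$ is $\sum_aw(a)h_a(2-h_a)\le t$, and the first term of \eqref{change} has nonnegative mean. Moreover, as $n\ge2$,
\[
y'_j-y_j\ge\frac h{q_j}-t\ge\frac{5(n+1)}{12}t-t\ge\frac{nt}8.
\]
Let $s=nt/(8\sigma)$. If $j$ is central, then $\psi''=1/6$ on the unit interval to the right of $y_j/\sigma$, and so
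\[
d_j\ge\int_0^s\frac{\min\{v,1\}}6\,dv\ge\frac{\min\{s,s^2\}}{12}.
\]
Hence \eqref{change} has mean at least $\frac13\cdot\frac\sigma n\cdot\frac{\min\{s,s^2\}}{12}=\frac t{288}\min\{1,s\}$. Nature picks an index $j$ that does at least as well as the mean.
\end{proof}

\subsection{Proof of Theorem \ref{two}.}\label{proof_two}
\begin{proof}
\emph{Upper bound.} In the $N$-stage game, let the agent use at every stage an optimal reply of the one-stage game. Every stage then adds at least $R^{go}_1/N$ to each sum $x_i+x_j$ with $i\ne j$. So $R^{go}_N\ge R^{go}_1/2$ for all $N$, and Theorem \ref{known} gives $R^{go}_B\le R^{go}_1\le2\Rinf$.

\emph{Sharpness.} Fix $\eps\in(0,1)$, and choose $J$ with $(1-\eps)^J\le\eps/2$. Consider the cost model with an arm for every sequence $s\in[m]^J$. Arm $s$ has the outcomes $c^1,\dots,c^m$, where
\[
c^k_j=\begin{cases}
0, & j=k,\\
2/\eps, & j>k\text{ and $j$ occurs in }s,\\
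1, & \text{otherwise.}
\end{cases}
\]

We first show that $r_1\ge1-\eps$. Given nature's move $(Q_s)_s$, the map $\mu\mapsto\sum_s\mu^{\otimes J}(s)Q_s$ is continuous from $\Delta_m$ to itself. By Brouwer's theorem it has a fixed point $\mu$, and the agent replies with $w=\mu^{\otimes J}$. If $s$ is drawn from $w$ and then $k$ from $Q_s$, the law of $k$ is $\mu$. Hence $x_j\ge1-\mu_j$ for every $j$.

Consider a pair $i<j$. If $\min\{\mu_i,\mu_j\}\le\eps$, then $\max\{x_i,x_j\}\ge1-\eps$. Otherwise the event that $k=i$ and $j$ occurs in $s$ has probability at least $\mu_i-(1-\mu_j)^J\ge\eps/2$, so $x_j\ge1$. Thus $g(x)\ge1-\eps$.

We next bound $r_2$. In the first stage nature answers every arm with $c^1$. Then $x_1=0$ and $\sum_{j\ge2}x_j\le\frac12(m-1+2J/\eps)$. Nature picks the index $j\ge2$ with the least $x_j$, and in the second stage it answers every arm with $c^j$. This leaves $x_j$ unchanged and makes $x_1=1/2$. So
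\[
r_2\le\frac12+\frac J{\eps(m-1)}.
\]

The argument for the upper bound also applies in the cost model and gives $r_\infty\ge r_1/2>0$. By Lemma \ref{realize} and $\Rinf\le R^{go}_2$, the supremum in the theorem is at least $r_1/r_2$. Let $m\to\infty$ and then $\eps\to0$.
\end{proof}

\end{document}
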